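\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{SetRank Revisited: A Short Deterministic Proof of the\\
Excess Risk Bound for Setwise Collaborative Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SetRank learns personalized rankings from implicit feedback by comparing each positive item with the set of unobserved items. Its main guarantee, due to Wang et al.\ (2020), is an excess risk of order $\sqrt{rM/N}\,(1+J/K)$ for $N$ users, $M$ items and rank $r$, where each user has $J$ positive and $K$ unobserved items. The existing proof combines an exponential representation of the data, a bounded difference lemma, McDiarmid's inequality, chaining and an entropy estimate for low-rank matrices. In this paper, we replace all of these by one gradient estimate and the Cauchy--Schwarz inequality. Under the same hypotheses, this gives the stronger rate $\sqrt{J(1+J/K)/N}$, which holds for every sample and does not involve the rank. We also shorten the proof of the companion bound for general feasible sets, which the main theorem no longer needs.
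\end{abstract}

\section{Introduction}

A recommender system often sees only which items a user has clicked or bought. Such feedback splits the items into a positive set and an unobserved set, with no order inside either. SetRank (Wang et al.\ 2020) fits a score matrix to these data by asking every positive item to beat the whole unobserved set. The main theorem of that paper, its Theorem~3, bounds the excess risk of the low-rank estimator by $O_{\mathbb P}(\sqrt{rM/N}\,(1+J/K))$.

Two lines of earlier analysis are relevant. The first concerns personalized scores. For the listwise method SQL-Rank, Wu, Hsieh, and Sharpnack (2018) bound the excess risk by an empirical process, write this process as a function of independent exponential variables, and apply bounded differences and chaining. Wang et al.\ follow this plan with a bounded difference lemma for the setwise loss. They obtain a bound for general feasible sets, their Theorem~2, and deduce the main theorem by quoting the low-rank entropy estimate of Wu et al. This is the only proof known to us.\footnote{Theorem numbers refer to the conference paper. We have not had access to the text of the later journal version (Wang et al.\ 2023).}

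The second line concerns a scoring function shared by all queries. There, Chapelle and Wu (2010) and Tewari and Chaudhuri (2015) express generalization bounds through the Lipschitz constant of the ranking loss. In particular, Tewari and Chaudhuri bound this constant for the ListNet loss by noting that its gradient is a difference of probability vectors. Our gradient estimate is a variant of that computation. In those works, the constant is an input to a further statistical argument.

Our observation is that the SetRank theorem needs no further statistical argument. Its feasible set has Frobenius diameter bounded independently of $N$, so corresponding rows of two feasible matrices are at average distance $O(1/\sqrt N)$. A Euclidean Lipschitz bound for the loss of one user therefore finishes the proof. The contributions are as follows:

\begin{itemize}
\item We prove the main theorem of Wang et al.\ in a few lines, using no concentration inequality, covering number or result from either ranking paper.
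\item We strengthen its conclusion. The bound is deterministic, $rM$ is replaced by $J$, and $1+J/K$ is replaced by its square root.
\item We also recover the bound for general feasible sets. Here we keep the original plan, including McDiarmid's and Dudley's inequalities, and simplify its central lemma.
\end{itemize}

\section{Setwise Bayesian Collaborative Ranking}

\subsection{Problem Formulation}

We use the setting of Wang et al.\ (2020). Each user $i\in\{1,\dots,N\}$ has a set $P_i\subset\{1,\dots,M\}$ of $J\ge1$ positive items. The remaining $K=M-J\ge1$ items are unobserved. A score matrix $X\in\R^{N\times M}$ has rows $X_i$ and ranges over a feasible set $\mathcal X$. Given a positive increasing function $\phi$, we write $Z=\log\phi(X)$, applied entrywise, and $\mathcal Z=\{\log\phi(X):X\in\mathcal X\}$. As in both of the original risk bounds, we assume throughout that all entries of all $Z\in\mathcal Z$ lie in $[-\alpha,\alpha]$. We put
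\[
C=1+e^{2\alpha}J/K .
\]
The \emph{personalized collaborative setting} is the case
\begin{equation}\label{eq:feasible}
\mathcal X=\{U^TV:\ U\in\R^{r\times N},\ V\in\R^{r\times M},\ \|U\|_F\le c_u,\ \|V\|_F\le c_v\}.
\end{equation}
The numbers $\alpha,c_u,c_v$ are the constants hidden by $O_{\mathbb P}$. This convention is explicit in Section~3.2 of Wu, Hsieh, and Sharpnack (2018), from which the setting is taken. Remark~\ref{rem:radii} shows that the original theorem requires the dependence on $c_u,c_v$.

\subsection{SetRank Optimization Criterion}

For $z\in\R^M$ and a nonempty item set $S$, let $h_S(z)=\log\sum_{l\in S}e^{z_l}$. For a positive set $P$ and $j\in P$, let the list $L_j$ consist of $j$ and all items outside $P$. SetRank gives $P$ the weight and the loss
\begin{equation}\label{eq:loss}
p(P\mid z)=\prod_{j\in P}\frac{e^{z_j}}{\sum_{l\in L_j}e^{z_l}},
\qquad
\ell_P(z)=-\log p(P\mid z)=\sum_{j\in P}\bigl(h_{L_j}(z)-z_j\bigr).
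\end{equation}
Thus $p(P_i\mid Z_i)$ is the quantity written $p(>_i\mid X_i)$ by Wang et al. The estimator $\hat X$ minimizes $\sum_i\ell_{P_i}(Z_i)$ over $\mathcal X$. For a true matrix $X^*\in\mathcal X$, define
\begin{equation}\label{eq:risk}
D(X^*,X)=\frac1N\sum_{i=1}^N\E\log\frac{p(P_i\mid Z_i^*)}{p(P_i\mid Z_i)}
=\frac1N\sum_{i=1}^N\E\bigl[\ell_{P_i}(Z_i)-\ell_{P_i}(Z_i^*)\bigr],
\end{equation}
where the expectation is over $P_i$ with $X$ held fixed. The excess risk is $D(X^*,\hat X)$.

The original analysis draws the data from the \emph{exponential model}: the variables $Y_{il}$ are independent and exponential with rates $\phi(X^*_{il})$, and $P_i$ indexes the $J$ smallest entries of $Y_i$, with ties broken by index. Theorem~1 of Wang et al.\ identifies the law of $P_i$ with $p(\cdot\mid Z_i^*)$, but this identity fails in general. For $M=3$, $J=2$ and equal scores, each of the three positive sets has probability $1/3$ and weight $1/4$. We do not use the identity. Our proof of the main theorem allows any law for the sets $P_i$.

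\subsection{Theoretical Analysis}

We first state the one property of the loss on which the main theorem rests.

\begin{thm}\label{thm:lip}
For every set $P$ of $J$ items and all $z,z'\in[-\alpha,\alpha]^M$,
\[
|\ell_P(z)-\ell_P(z')|\le\sqrt{JC}\,\|z-z'\|_2 .
\]
\end{thm}

The next two theorems carry the same numbers as their counterparts in Wang et al.\ (2020). For the general setting, let $\|Z\|_{\infty,2}=(\sum_i\|Z_i\|_\infty^2)^{1/2}$. Let $\mathcal N(u)$ be the least number of balls of radius $u$ in this norm that cover $\mathcal Z$, and put $g(\mathcal Z)=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$.

\begin{thm}\label{thm:general}
There is an absolute constant $c$ such that, under the exponential model and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
D(X^*,\hat X)\le\frac{c}{\delta}\cdot\frac{g(\mathcal Z)\sqrt M}{N}\,\bigl(1+e^{2\alpha}J/K\bigr).
\]
\end{thm}

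The main theorem follows from Theorem~\ref{thm:lip} alone.

\begin{thm}[Main theorem]\label{thm:main}
In the personalized collaborative setting, let $\log\phi$ be $1$-Lipschitz. Then, for any law of the positive sets and every $X\in\mathcal X$,
\begin{equation}\label{eq:main}
|D(X^*,X)|\le 2c_uc_v\sqrt{\frac{JC}{N}}
\le 2e^{\alpha}c_uc_v\sqrt{\frac{rM}{N}}\Bigl(1+\frac JK\Bigr).
\end{equation}
In particular, $D(X^*,\hat X)=O_{\mathbb P}\bigl(\sqrt{rM/N}\,(1+J/K)\bigr)$.
\end{thm}

All proofs are in the Appendix. When $J\le K$, as is usual for implicit feedback, Theorem~\ref{thm:main} gives the rate $\sqrt{J/N}$ regardless of the rank and the number of items. Since it covers every feasible matrix, even $X=0$, it also shows that the original rate comes from the norm constraints and does not by itself show that the estimator learns from the data.

Three remarks explain why nothing is lost in our formulation of the original statements. None is used in proving the theorems.

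\begin{remark}\label{rem:radii}
The dependence on $c_uc_v$ is necessary. There is an instance with $M=2$, $J=K=r=\alpha=1$ and $c_uc_v=\sqrt{2N}$ in which $D(X^*,\hat X)$ is at least a positive absolute constant for every $N$ and every sample. Hence no smaller power of $c_uc_v$ can appear in Equation~\ref{eq:main}, even for $X=\hat X$.
\end{remark}

\begin{remark}\label{rem:kl}
Since $p$ is not normalized, one may prefer to define $D$ as a true KL divergence, replacing $p$ in Equation~\ref{eq:risk} by the exact law of the exponential model or by the normalization of $p$. Theorem~\ref{thm:main} holds unchanged in the first case and with an extra factor $2$ in the second.
\end{remark}

\begin{remark}\label{rem:sign}
Theorem~\ref{thm:general} bounds $D$ from above, as does the original argument. The corresponding bound on $|D|$ is false for general feasible sets.
\end{remark}

\section{Conclusion}

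In this paper, we derived the SetRank excess risk bound from two facts: the loss of one user is $\sqrt{JC}$-Lipschitz, and the feasible set has Frobenius diameter at most $2c_uc_v$. The resulting bound is deterministic and sharper than the original. Concentration and chaining enter only the separate bound for general feasible sets, where a gradient computation also gives a short proof of the bounded difference lemma.

\section{Appendix}

\subsection{Proof of Theorem 1 and Theorem 3}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The gradient $q_S=\nabla h_S(z)$ is the probability vector with entries $e^{z_l}/\sum_{k\in S}e^{z_k}$ for $l\in S$ and zero elsewhere. Therefore
\begin{equation}\label{eq:softmax}
\|q_S\|_\infty\le e^{2\alpha}/K
\qquad\text{if } z\in[-\alpha,\alpha]^M \text{ and } |S|\ge K .
\end{equation}
By Equation~\ref{eq:loss}, $\nabla\ell_P=w-\mathbf 1_P$, where $w=\sum_{j\in P}q_{L_j}$ and $\mathbf 1_P$ is the indicator vector of $P$. Both vectors are nonnegative, so on the cube $[-\alpha,\alpha]^M$,
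\[
\|\nabla\ell_P\|_2^2\le\|\mathbf 1_P\|_2^2+\|w\|_2^2
\le J+\|w\|_1\|w\|_\infty\le J+J\cdot\frac{Je^{2\alpha}}K=JC .
\]
The cube is convex, and the mean value theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every feasible matrix satisfies $\|U^TV\|_F\le\|U\|_F\|V\|_F\le c_uc_v$. Since $\log\phi$ is $1$-Lipschitz, $\|Z_i-Z_i^*\|_2\le\|X_i-X_i^*\|_2$. Applying Theorem~\ref{thm:lip} inside the expectation in Equation~\ref{eq:risk}, and then Cauchy--Schwarz, we get
\[
|D(X^*,X)|\le\frac{\sqrt{JC}}N\sum_{i=1}^N\|X_i-X_i^*\|_2
\le\sqrt{\frac{JC}N}\,\|X-X^*\|_F\le2c_uc_v\sqrt{\frac{JC}N}.
\]
The second inequality in Equation~\ref{eq:main} holds because $J\le rM$ and $\sqrt C\le e^\alpha(1+J/K)$.
\end{proof}

This completes the proof of the main theorem. If the set sizes $J_i,K_i$ vary between users, the same display holds with $JC$ replaced in the last two terms by the average of $J_i(1+e^{2\alpha}J_i/K_i)$, each user's own Lipschitz constant being kept inside the sum.

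\subsection{Proof of Theorem 2}

The following lemma is equivalent to Lemma~2 of Wang et al.\ (2020), with the same constant. Differentiating first avoids their estimates of logarithmic ratios.

\begin{lemma}\label{lem:swap}
If two sets $P,P'$ of $J$ items differ by one exchange, then $\ell_P-\ell_{P'}$ is $2C$-Lipschitz on $[-\alpha,\alpha]^M$ with respect to $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Write $P=Q\cup\{a\}$ and $P'=Q\cup\{b\}$, with lists $L_j$ and $L'_j$. Both $L_a$ and $L'_b$ equal the complement of $Q$, so
\[
\nabla(\ell_P-\ell_{P'})=\mathbf 1_{\{b\}}-\mathbf 1_{\{a\}}+\sum_{j\in Q}\bigl(q_{L_j}-q_{L'_j}\bigr).
\]
Fix $j\in Q$ and suppose, by symmetry, that $h_{L_j}(z)\ge h_{L'_j}(z)$. Since $L_j\setminus L'_j=\{b\}$, the vector $q_{L_j}-q_{L'_j}$ is positive only at $b$. Its entries sum to zero, so its $1$-norm is $2q_{L_j}(b)\le2e^{2\alpha}/K$ by Equation~\ref{eq:softmax}. Thus $\|\nabla(\ell_P-\ell_{P'})\|_1\le2C$ on the cube.
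\end{proof}

The remaining steps follow Wu, Hsieh, and Sharpnack (2018) and Wang et al.\ (2020), and use the same two standard inequalities.

\smallskip
\noindent\textbf{McDiarmid's inequality} (McDiarmid 1989). Let $F$ be a function of finitely many independent variables that changes by at most $b_k$ when only the $k$-th variable changes. Then $\mathbb P(|F-\E F|\ge t)\le2\exp(-2t^2/\sum_kb_k^2)$ for all $t>0$.

\smallskip
\noindent\textbf{Dudley's inequality} (see Vershynin 2018, Theorem~8.1.3). Let $G$ be a centered process on $\mathcal Z$ with continuous paths. Suppose that, for some $s>0$, all $t>0$ and all distinct $Z,Z'\in\mathcal Z$,
\begin{equation}\label{eq:increment}
\mathbb P\bigl(|G(Z)-G(Z')|\ge t\bigr)\le2\exp\Bigl(-\frac{t^2}{2s^2\|Z-Z'\|_{\infty,2}^2}\Bigr).
\end{equation}
Then $\E\sup_{Z\in\mathcal Z}G(Z)\le c\,s\,g(\mathcal Z)$ for an absolute constant $c$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
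Let $G(Z)=\sum_i\bigl(\E\ell_{P_i}(Z_i)-\ell_{P_i}(Z_i)\bigr)$. The empirical loss of $\hat X$ is at most that of $X^*$, so
\[
N\,D(X^*,\hat X)\le W:=\sup_{Z\in\mathcal Z}G(Z)-G(Z^*).
\]
Whatever the value of $Y_{il}$, the set $P_i$ contains the indices of the $J-1$ smallest other entries of $Y_i$. Changing $Y_{il}$ thus alters $P_i$ by at most one exchange. By Lemma~\ref{lem:swap}, it alters $G(Z)-G(Z')$ by at most $2C\|Z_i-Z'_i\|_\infty$. The squares of these $NM$ bounds sum to $4MC^2\|Z-Z'\|_{\infty,2}^2$, so McDiarmid's inequality gives Equation~\ref{eq:increment} with $s=C\sqrt M$. Dudley's inequality yields $\E W\le cC\sqrt M\,g(\mathcal Z)$. Since $W\ge0$, Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of the Remarks}

\begin{proof}[Proof of Remark~\ref{rem:radii}]
Let $\log\phi$ be the sigmoid $\sigma(x)=1/(1+e^{-x})$, and take $X^*=0$, $c_u=\sqrt N$ and $c_v=\sqrt2$. In the exponential model each user's positive item is uniform on the two items. Let $d_i$ be the entry of $\log\phi(\hat X_i)$ at the observed positive item minus the other entry. The empirical loss of user $i$ is $f(d_i)$, where $f(d)=\log(1+e^{-d})$ is convex and strictly decreasing.

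Taking $V=(1,-1)$ and suitable signs $U\in\{\pm1\}^{1\times N}$ gives every user the loss $f(\kappa)$, where $\kappa=\sigma(1)-\sigma(-1)>0$. By Jensen's inequality and optimality, the mean $\bar d$ of the $d_i$ satisfies $f(\bar d)\le f(\kappa)$, so $\bar d\ge\kappa$. By Jensen's inequality again,
\[
D(X^*,\hat X)=\frac1N\sum_i\Bigl(\frac{f(d_i)+f(-d_i)}2-\log2\Bigr)
=\frac1N\sum_i\log\cosh\frac{d_i}2\ge\log\cosh\frac\kappa2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:kl}]
If finitely many functions $f_k$ are $B$-Lipschitz, then so is $\log\sum_ke^{f_k}$, by termwise comparison. Hence the normalized log-probability $-\ell_P-\log\sum_{|P'|=J}e^{-\ell_{P'}}$ is $2\sqrt{JC}$-Lipschitz on the cube.

By memorylessness, the probability of $P$ in the exponential model is $\sum_\pi e^{-\ell_\pi(z)}$; this is the Plackett--Luce partition probability (Ma et al.\ 2021, Lemma~1). Here $\pi$ ranges over the orderings of $P$, and $\ell_\pi$ is the loss in Equation~\ref{eq:loss} with each $L_j$ enlarged by the items that follow $j$ in $\pi$. The proof of Theorem~\ref{thm:lip} uses only $|L_j|\ge K$, so it applies to each $\ell_\pi$. This log-probability is therefore $\sqrt{JC}$-Lipschitz. In both cases the proof of Theorem~\ref{thm:main} now applies.
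\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:sign}]
Take $M=3$, $J=2$ and $\phi=\exp$, and let $X(t)$ have all rows equal to $(\log t,0,0)$. Let $\mathcal X=\{X(2),X(5/2)\}$ and $X^*=X(2)$. In the exponential model the first item is unobserved with probability $1/6$, and then the loss at $X(t)$ is $2\log(1+t)$. Otherwise the loss is $\log(2(1+t)/t)$. The expected loss is thus $\frac76\log(1+t)-\frac56\log t$ plus a constant, which has its unique minimum at $t=5/2$. By the law of large numbers, $\hat X=X(5/2)$ with probability tending to one. On that event $D(X^*,\hat X)$ is a negative constant, whereas $g(\mathcal Z)/N=O(1/\sqrt N)$.
\end{proof}

\section{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Chapelle, O., and Wu, M. 2010. Gradient descent optimization of smoothed information retrieval metrics. \emph{Information Retrieval} 13(3):216--235.

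Ma, J.; Yi, X.; Tang, W.; Zhao, Z.; Hong, L.; Chi, E.~H.; and Mei, Q. 2021. Learning-to-rank with partitioned preference: Fast estimation for the Plackett--Luce model. In \emph{AISTATS}. arXiv:2006.05067.

McDiarmid, C. 1989. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Tewari, A., and Chaudhuri, S. 2015. Generalization error bounds for learning to rank: Does the length of document lists matter? In \emph{ICML}. arXiv:1603.01860.

Vershynin, R. 2018. \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, C.; Zhu, H.; Zhu, C.; Qin, C.; and Xiong, H. 2020. SetRank: A setwise Bayesian approach for collaborative ranking from implicit feedback. In \emph{AAAI}. arXiv:2002.09841.

Wang, C., et al. 2023. SetRank: A setwise Bayesian approach for collaborative ranking in recommender system. \emph{ACM Transactions on Information Systems}. doi:10.1145/3626194.

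Wu, L.; Hsieh, C.-J.; and Sharpnack, J. 2018. SQL-Rank: A listwise approach to collaborative ranking. In \emph{ICML}. arXiv:1803.00114.

\endgroup
\end{document}
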